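# Event triggering control with a fixed gain: when is the minimum inter-event time freely designable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the minimum inter-event time (MIET) of a loop with zero-order hold can be made arbitrarily large by redesigning only the triggering rule. We first show that this is impossible at an unstable hyperbolic equilibrium of a $C^1$ system with nonsingular closed-loop linearization, and then turn to linear systems. Consider a fully actuated plant with no Jordan block of size greater than two at zero. A stabilizing gain with freely designable MIET exists if and only if the plant is Hurwitz or has a nonzero imaginary eigenvalue. For a single-input plant made of one real unstable mode and undamped oscillators, such gains are characterized by one equation on the closed-loop characteristic polynomial. For these gains, a finite schedule of arbitrarily long intervals brings every state exactly to zero. In the linear case, every designable MIET is realized by an input-to-state stable countdown rule. Two examples illustrate the results.

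**Keywords:** Event-triggered control, minimum inter-event time, countdown mechanism, undamped modes, robustness analysis.

## 1. Introduction

In a networked control system, the hardware imposes a least time between two updates of the input. The feedback law, meanwhile, has often been designed in continuous time and cannot be retuned for each platform. It is then left to the triggering rule to keep the minimum inter-event time (MIET) above the hardware limit.

The static rule of Tabuada (2007) guarantees a positive MIET, and the dynamic rule of Girard (2015) postpones its events. Borgers and Heemels (2014) showed that small disturbances can destroy such guarantees. Robust guarantees were obtained by Dolk et al. (2017), who enforce a waiting time related to the sampling bound of Nešić et al. (2009). Berneburg and Nowzari (2019) introduced a countdown variable that gives a designable MIET in consensus problems. Chu, Huang and Sun (2020) carried this idea to general plants with a given feedback, and described the resulting MIET as freely designable. Their guaranteed value, however, is

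$$\int_0^{\bar Z}\frac{d\phi}{b(1+\phi)^2+\varepsilon}<\frac1b ,$$

where $\bar Z,\varepsilon$ are design parameters and $b$ comes from a Lyapunov estimate.

Whether a different rule can do better is not decided by the largest stabilizing constant period. Two individually destabilizing periods can stabilize when alternated (Hetel et al., 2017). Tariverdi (2025) and Gleizer and Mazo (2021) exploit nonuniform schedules to enlarge the average interval, using a prescribed finite set of intervals. Arbitrarily sparse sampling is also possible when the controller is redesigned for the period (Karafyllis and Krstic, 2012). In the negative direction, Baloul et al. (2026) exhibit infinite-dimensional systems for which no stabilizing rule has any uniform dwell time.

These works leave the following question unanswered: *for which plants can one fixed gain be combined with every prescribed MIET?* One might expect exponential instability to rule this out. It does not, and the deciding feature is an undamped oscillation. The main contributions are as follows.

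1. We prove that the MIET is bounded, over all triggering rules, at unstable hyperbolic equilibria with nonsingular closed-loop linearization. The same holds for non-Hurwitz linear plants with no undamped mode and $\ker A^2=\ker A^3$ (Theorems 1 and 2).
2. For a single-input plant with one real unstable mode and otherwise only undamped oscillators, we find all stabilizing gains with freely designable MIET. They admit deadbeat schedules with arbitrarily long intervals (Theorem 3 and Corollary 1).
3. For fully actuated plants, we show that one undamped mode suffices, whatever the number and speed of the unstable modes. This yields a necessary and sufficient condition when $\ker A^2=\ker A^3$ (Theorem 4).

The positive results operate near the pathological periods of Kalman et al. (1963), which are normally avoided. There, a small change in the holding time acts as a gain of either sign. The idea is thus related to periodic memoryless output feedback (Aeyels and Willems, 1992), although the actual gain never changes.

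Section 2 formulates the problem. Section 3 treats nonlinear systems, and Section 4 treats linear systems and robustness. Section 5 gives two examples and Section 6 concludes.

**Notations.** We write $|\cdot|$ for the Euclidean and induced norms, $\chi_A$ for the characteristic polynomial of $A$, and $\Lambda^k$ for the $k$-th exterior power. A matrix is Schur if its spectral radius is less than one. An *undamped mode* is a pair of eigenvalues $\pm i\omega$ with $\omega>0$. A family of matrices is *irreducible* if it has no common invariant subspace other than zero and the whole space.

## 2. Event-Triggering Mechanism

### 2.1 Designable MIET

Consider the system

$$\dot x(t)=f\big(x(t),k(x_i)\big),\qquad x_i=x(t_i),\quad t\in[t_i,t_{i+1}), \tag{1}$$

with $x\in\mathbb R^n$ and $f(0,k(0))=0$. A *triggering rule* assigns to each initial state a sequence $0=t_0<t_1<\cdots$. If the sequence is finite, the last input is held forever. We place no restriction on how the rule is computed, so static, dynamic and self-triggered rules are all included.

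**Definition.** A number $\tau>0$ is *designable* if some rule with $h_i:=t_{i+1}-t_i\ge\tau$ makes the origin Lyapunov stable and locally attractive. Let $\tau^*$ be the supremum of the designable numbers, or zero if there are none. The MIET is *freely designable* if $\tau^*=\infty$.

### 2.2 Countdown Mechanism

For the linear loop

$$\dot x(t)=Ax(t)+BKx_i,\qquad F:=A+BK\ \text{Hurwitz}, \tag{2}$$

we have $x_{i+1}=M(h_i)x_i$, where

$$M(h)=I+\Phi(h)F,\qquad \Phi(h)=\int_0^he^{As}\,ds. \tag{3}$$

A *$\tau$-word* is a finite list $w=(h_1,\dots,h_l)$ with all entries at least $\tau$. We put $M_w=M(h_l)\cdots M(h_1)$.

A finite table of words and a norm $\|\cdot\|$ define a *countdown rule*. A clock satisfies $\dot Z=-1$, and an event occurs when $Z=0$. The successive reset values of $Z$ are the entries of the current word. Initially, and whenever a word is exhausted, the next word is chosen from the table to minimize $\|M_wx\|$.

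The next lemma is the usual compactness argument for switched systems; see Jungers and Mason (2017).

**Lemma 1.** For (2), the following are equivalent.

- (a) $\tau$ is designable.
- (b) In some norm, every $x\ne0$ admits a $\tau$-word with $\|M_wx\|<\|x\|$.
- (c) A countdown rule with a finite table of $\tau$-words gives global exponential stability.

*Proof.* To get (b) from (a), scale $x$ into the region of attraction and truncate its convergent solution. If the last hold is infinite, cut it at a large time.

Under (b), compactness of the unit sphere gives a finite table and $q<1$ such that

$$\min_w\|M_wx\|\le q\|x\|\quad\text{for all }x. \tag{4}$$

The duration of a word and the growth during it are bounded, so (c) follows. Clearly (c) implies (a). ∎

## 3. Limits on the Designable MIET for Nonlinear Systems

We begin with an estimate of Lyapunov–Perron type.

**Lemma 2.** Let $C$ be a singular matrix and $P$ its spectral projector for the eigenvalue zero. There is $\varepsilon>0$ such that every bounded sequence satisfying

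$$x_i=C(x_{i+1}-x_i)+r_i,\qquad |r_i|\le\varepsilon(|x_i|+|x_{i+1}|) \tag{5}$$

has $|Px_0|\le|x_0|/2$.

*Proof.* Let $C^\#$ be the inverse of $C$ on $\ker P$, extended by zero on $\operatorname{im}P$. Put $\rho=1+2|I+C^\#|$ and $\|x\|=\sup_i\rho^{-i}|x_i|$. The forward difference $\Delta$ has norm at most $1+\rho$, and $\|r\|\le(1+\rho)\varepsilon\|x\|$. Constants below depend only on $C$.

Since $CP$ is nilpotent, $Px=\sum_{j<n}(CP\Delta)^jPr$. Hence $\|Px\|\le c_1\varepsilon\|x\|$.

The sequence $y=(I-P)x$ satisfies $y_{i+1}=(I+C^\#)y_i-C^\#r_i$. Hence $\|y\|\le2|y_0|+c_2\varepsilon\|x\|$.

For small $\varepsilon$ these bounds give $\|x\|\le c_3|x_0|$, and so $|Px_0|\le c_1c_3\varepsilon|x_0|$. ∎

**Theorem 1.** Consider (1) with $f,k$ of class $C^1$. Let $A=\partial_xf$ and $F=A+\partial_uf\,Dk$ be evaluated at the equilibrium. Suppose that $F$ is nonsingular, and that $A$ has no eigenvalue on the imaginary axis and at least one in the right half-plane. Then $\tau^*<\infty$.

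*Proof.* Put $\Psi(h)=\Phi(h)^{-1}$. As $h\to\infty$, $\Psi(h)$ tends to a matrix $\Psi_\infty$, equal to $-A$ on the stable subspace and to zero on the unstable subspace. Thus $C=F^{-1}\Psi_\infty$ is singular. Take $P,\varepsilon$ from Lemma 2, and take $\tau\ge1$ such that $|F^{-1}\Psi(h)-C|\le\varepsilon/2$ for $h\ge\tau$.

Suppose that $\tau$ is designable, and let $\theta>0$. A sufficiently small nonzero $x_0\in\operatorname{im}P$ gives a solution that converges to zero and satisfies, on each hold,

$$\dot x=Ax+(F-A)x_i+g(t),\qquad |g(t)|\le\theta(|x(t)|+|x_i|).$$

Let $S_i$ be the maximum of $|x|$ on $[t_i,t_{i+1}]$. Integrate the stable component forward from $t_i$ and the unstable component backward from $t_{i+1}$. This gives $S_i\le c(|x_i|+|x_{i+1}|)+c\theta S_i$, with $c$ independent of $h_i$. For small $\theta$, therefore, $|g|\le c'\theta(|x_i|+|x_{i+1}|)$.

Variation of constants yields

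$$x_i=F^{-1}\Psi(h_i)(x_{i+1}-x_i)-F^{-1}\int_0^{h_i}\Psi(h_i)e^{A(h_i-s)}g(t_i+s)\,ds. \tag{6}$$

The integral $\int_0^h|\Psi(h)e^{As}|\,ds$ is bounded for $h\ge1$. This is immediate on the stable subspace. On the unstable subspace it follows from $\Psi(h)e^{As}=A(I-e^{-Ah})^{-1}e^{-A(h-s)}$.

Thus (5) holds when $\theta$ is small enough. If $t_i$ is the last event, let the endpoint in (6) tend to infinity. Then (5) holds with all later terms of the sequence set to zero. In either case Lemma 2 contradicts $Px_0=x_0\ne0$. ∎

**Remark 1.** Theorem 1 covers the van der Pol example of Chu et al. (2020), whose open-loop eigenvalues are $(1\pm i\sqrt3)/2$. With the feedback used there, no triggering mechanism has a freely designable MIET.

## 4. Designable MIET of General Linear Systems

### 4.1 Necessary Conditions

**Theorem 2.** The loop (2) has $\tau^*<\infty$ in each of the following cases.

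- (i) $A$ is not Hurwitz, has no undamped mode, and satisfies $\ker A^2=\ker A^3$.
- (ii) For some $\sigma\ge0$, the spectral projector $\Pi$ of $A$ for $\operatorname{Re}s>\sigma$ is nonzero, and $\Pi F\Pi$ is invertible on $\operatorname{im}\Pi$.

*Proof.* (i) On $\ker A^2$ we have $\Phi(h)=hI+h^2A/2$, so $\Psi(h)=I/h-A/2$. Hence $\Psi(h)$ again has a singular limit. The proof of Theorem 1 applies with $g=0$, and the estimates of $S_i$ and of the integral are not needed.

(ii) For small $\theta>0$, we have $|\Pi Fx|\ge c|x|$ on the cone $|(I-\Pi)x|\le\theta|\Pi x|$. Choose $\sigma<\sigma_1<\sigma_2$ below the real parts of all eigenvalues on $\operatorname{im}\Pi$. For $x$ in the cone and large $h$,

$$|\Pi M(h)x|\ge(ce^{\sigma_2h}-|\Pi|)|x|,\qquad |(I-\Pi)M(h)x|\le c'e^{\sigma_1h}|x|.$$

Every sufficiently long hold therefore preserves the cone and at least doubles the norm. ∎

**Remark 2.** By (ii), the gains with freely designable MIET for an exponentially unstable plant lie in a proper algebraic subset. We now show that such gains nevertheless exist.

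### 4.2 One Unstable Mode and Undamped Oscillators

Let $n\ge3$ and

$$A=\begin{bmatrix}\lambda&0\\0&A_0\end{bmatrix},\qquad F=\begin{bmatrix}a&c^\top\\ b&D\end{bmatrix}. \tag{7}$$

Here $\lambda\ge0$, and $A_0$ is diagonalizable over $\mathbb C$ with nonzero imaginary eigenvalues. In particular, $n$ is odd.

We use the following theorem of McLaughlin (1967), stated over $\mathbb R$. *An irreducible subgroup of $SL_n(\mathbb R)$, $n\ge2$, generated by groups of the form $\{I+tR:t\in\mathbb R\}$, with $R$ of rank one and $R^2=0$, is either $SL_n(\mathbb R)$ or the symplectic group of a nondegenerate alternating form.*

**Theorem 3.** Consider (2) in the form (7), with $a=0$ and $c^\top b\ne0$. For every $\tau>0$ there is a $\tau$-word $w$ such that $M_w$ is Schur. If $\{A,F\}$ is irreducible, $w$ can be chosen with $M_w=0$.

*Proof.* Put $\ell=(0,c^\top)$, $R=e_1\ell$ and $\varphi(h)=\int_0^he^{\lambda s}ds$. Then $R^2=0$, $\varphi(h)\to\infty$, and

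$$M(h)=M_0(h)+\varphi(h)R,\qquad M_0(h)=I+\operatorname{diag}\big(0,A_0^{-1}(e^{A_0h}-I)\big)F .$$

Choose $s_j\to\infty$ with $e^{A_0s_j}\to I$. Then $M_0(h+s_j)\to M_0(h)$ for every real $h$. Also $M_0(0)=I$, and $X=M_0'(0)$ satisfies $\ell Xe_1=c^\top b$. In Steps 1–3 we assume that $\{A,F\}$ is irreducible.

*Step 1: some $M(h)$ with $h\ge\tau$ is singular.* We have

$$\det M(h)=\det M_0(h)+\varphi(h)q(h),\qquad q(h)=\ell\operatorname{adj}(M_0(h))e_1 .$$

Here $q(0)=0$ and $q'(0)=-c^\top b\ne0$. Choose $h_\pm$ at which $q$ has opposite signs. For large $j$, the numbers $\det M(h_\pm+s_j)$ have opposite signs, and the intermediate value theorem applies.

*Step 2: the family $\{\Lambda^kM(h):h\ge\tau\}$ is irreducible for $1\le k<n$.* By analyticity, a subspace invariant for all $h$ in an interval is invariant for all real $h$. For $k=1$ it is then invariant under $M'(0)=F$ and $M''(0)=AF$. Since $F$ is invertible, it is also invariant under $A$. This settles $k=1$.

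Choose $h_0>0$ so that $M(h)$ is invertible for $|h|<h_0$, and let $\mathcal G$ be the set of finite products of these matrices. Let $\mathcal H$ be the group generated by all $I+t\,gRg^{-1}$ with $g\in\mathcal G$, $t\in\mathbb R$.

If $\mathcal H$ were reducible, there would be nonzero vectors $u,y$ with

$$(u^\top ge_1)(\ell g^{-1}y)=0\qquad\text{for all }g\in\mathcal G .$$

For products of a fixed length, both factors are analytic in the holding times. The case $k=1$ shows that the vectors $ge_1$ span $\mathbb R^n$, and so do the vectors $g^{-1}y$. Since $M(0)=I$, neither factor vanishes identically once the length is large. Their product then cannot vanish identically, a contradiction. McLaughlin's theorem and the oddness of $n$ give $\mathcal H=SL_n(\mathbb R)$.

Write $\iota_\ell$ for contraction with $\ell$, and define $\hat Ry=e_1\wedge\iota_\ell y$ on $\Lambda^k\mathbb R^n$. Then $\hat R\neq0$, $\Lambda^k(I+tR)=I+t\hat R$, and

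$$\Lambda^kM(h)\,y=\Lambda^kM_0(h)\,y+\varphi(h)\,e_1\wedge\Lambda^{k-1}M_0(h)\,\iota_\ell y. \tag{8}$$

In particular, $\Lambda^kM(s_j)/\varphi(s_j)\to\hat R$. A subspace invariant under all $\Lambda^kM(h)$ is therefore invariant under $\hat R$ and all $\Lambda^kg^{\pm1}$, hence under $\mathcal H$. As $SL_n(\mathbb R)$ acts irreducibly on $\Lambda^k\mathbb R^n$, the claim follows.

*Step 3: some $\tau$-word has product zero.* Let $M_w$ have the least rank $k$ among all $\tau$-words. By Step 1, $k<n$. Suppose that $k\ge1$, and write the rank-one matrix $\Lambda^kM_w$ as $\alpha\beta^\top$. For every $\tau$-word $v$, the product $M_wM_vM_w$ has rank $k$, so

$$\beta^\top(\Lambda^kM_v)\alpha\ne0. \tag{9}$$

By Step 2 there are $\tau$-words $v_1,v_2$, possibly empty, for which $\alpha_1=(\Lambda^kM_{v_1})\alpha$ and $\beta_1^\top=\beta^\top\Lambda^kM_{v_2}$ satisfy $\beta_1^\top\hat R\alpha_1\ne0$. By (9), the function

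$$\beta_1^\top\Lambda^k\big(M(h_3)M(h)M(h_1)\big)\alpha_1$$

has no zero on the connected set $[\tau,\infty)^3$. After changing the sign of $\beta_1$ if necessary, it is positive.

Set $h_1=h_3=s_j$, divide by $\varphi(s_j)^2$, and let $j\to\infty$. Since $\ell e_1=0$, we have $\hat R(e_1\wedge y)=0$ for every $y$. Thus (8) gives

$$\psi(h):=\beta_1^\top\hat R\,\Lambda^kM_0(h)\,\hat R\alpha_1\ge0\qquad(h\ge\tau).$$

Because $\psi(h+s_j)\to\psi(h)$, this inequality holds for every real $h$.

Now $\psi(0)=0$. Write $\hat R\alpha_1=e_1\wedge y$ with $y=\iota_\ell\alpha_1$, so that $\iota_\ell y=0$. In the derivative at zero, $\hat R$ annihilates all terms containing the factor $e_1$. What remains is

$$\psi'(0)=\beta_1^\top\hat R(Xe_1\wedge y)=(c^\top b)\,\beta_1^\top\hat R\alpha_1\ne0 .$$

This contradicts $\psi\ge0$. Hence $k=0$.

*Step 4: the reducible case.* Put $A$ and $F$ simultaneously in block triangular form with irreducible diagonal pairs $(A_i,F_i)$. Every $F_i$ is Hurwitz, and exactly one $A_i$ has the eigenvalue $\lambda$.

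The projector $\Pi=e_1e_1^\top$ is a polynomial in $A$. Moreover $\operatorname{tr}(\Pi F)=a$ and $\operatorname{tr}(\Pi F^2)=a^2+c^\top b$. The block containing $\lambda$ therefore inherits the hypotheses, and it is not scalar, since its $F_i$ would then be zero. By Step 3, a $\tau$-word annihilates this block.

On each other block, $M_i(h)$ is Schur for small $h>0$, and $M_i(h+s_j)\to M_i(h)$. So one $h\ge\tau$ makes all the other blocks Schur. Appending enough copies of $h$ to the word gives a Schur product. ∎

**Corollary 1.** Let $A$ be as in (7) with $\lambda>0$, and let (2) have a single input. The MIET is freely designable if and only if

$$\chi_F(\lambda)=\lambda\,\chi_A'(\lambda). \tag{10}$$

In that case, for every $\tau$ some $\tau$-word satisfies $M_w=0$. Every controllable plant of this form has a stabilizing gain satisfying (10).

*Proof.* Let $B_1,K_1$ be the first entries of $B,K$, so that $a=\lambda+B_1K_1$. From $\chi_F(s)=\chi_A(s)(1-K(sI-A)^{-1}B)$ we get $\chi_F(\lambda)=-B_1K_1\chi_A'(\lambda)$. Thus (10) says that $a=0$, which is necessary by Theorem 2(ii).

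If $a=0$, then

$$c^\top b=B_1K_1(KB-B_1K_1)=-\lambda\operatorname{tr}F>0 .$$

Since $F$ is Hurwitz and $A$ has no stable eigenvalue, $(A,B)$ is controllable and $(K,A)$ is observable. A subspace invariant under $A$ and $BK$ either contains $B$ or lies in $\ker K$. Hence $\{A,F\}$ is irreducible, and Theorem 3 applies.

Finally, $\lambda\chi_A'(\lambda)=\lambda\prod_i(\lambda^2+\omega_i^2)>\lambda^n$, where $\pm i\omega_i$ are the eigenvalues of $A_0$. So $\chi_F(s)=(s+\mu)^n$ satisfies (10) for some $\mu>0$, and pole placement provides the gain. ∎

### 4.3 Arbitrarily Many Unstable Modes

**Theorem 4.** Let $\operatorname{rank}B=n$. If $A$ is Hurwitz or has an undamped mode, there is a gain $K$ for which $F$ is Hurwitz and the MIET is freely designable. If $\ker A^2=\ker A^3$, the converse also holds.

We shall choose $F$ so that the essential block of $M(T)$ is unipotent at multiples $T$ of an oscillation period. Repeated holds of length $T$ then act like two chains of integrators, which are steered by perturbing $T$. Two lemmas make this precise.

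Consider the chain $y^{(\nu)}=0$ with state $(y,\dot y,\dots,y^{(\nu-1)})$. A *kick* of size $\mu$ adds $\mu y$ to $y^{(\nu-1)}$.

**Lemma 3.** Let $\nu\ge2$. On any time interval of positive length, every nonzero state can be steered to every nonzero state by finitely many kicks at distinct interior times.

*Proof.* Let $p,q$ be the nonzero polynomials of degree less than $\nu$ determined by the initial and final states. Choose interior times $s_0<\dots<s_\nu$ with $p(s_0)q(s_\nu)\ne0$. The polynomials $(t-s_i)^{\nu-1}$ span all polynomials of degree less than $\nu$. Hence there is a function

$$y(t)=p(t)+\sum_ic_i(t-s_i)_+^{\nu-1}$$

that equals $q$ after $s_\nu$.

The B-spline with these knots is a combination of the same truncated powers. It is positive on $(s_0,s_\nu)$ and zero elsewhere (de Boor, 2001). Adding a suitable multiple of it makes every $y(s_i)$ nonzero. Kicks of size $(\nu-1)!\,c_i/y(s_i)$ then produce $y$. ∎

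**Lemma 4.** For each $\nu\ge2$ there is $\varepsilon_\nu>0$ with the following property. Let $G(\delta)$ be a smooth curve of real matrices such that $U=G(0)$ is unipotent with exactly two Jordan blocks. Suppose that $X=G'(0)$ induces an isomorphism from $\ker(U-I)$ onto $\operatorname{coker}(U-I)$, and that one of the following holds.

- (O) The block sizes are $\nu+1,\nu$, and $\operatorname{tr}((U-I)^\nu X)\ne0$.
- (E) The block sizes are $\nu,\nu$, and the two nonzero eigenvalues $\gamma_1,\gamma_2$ of $(U-I)^{\nu-1}X$ are real and distinct, with $|\gamma_2|\le\varepsilon_\nu|\gamma_1|$.

Then for every $\beta>0$ there is a norm in which each $x\ne0$ admits $\delta_1,\dots,\delta_l$ with

$$\|G(\delta_l)\cdots G(\delta_1)x\|<\|x\|,\qquad|\delta_i|<\beta,\qquad\sum_i\delta_i^2<\beta\sum_i\delta_i. \tag{11}$$

*Proof. Step 1: scaling.* Put $N=\log U$. Choose coordinates $(\xi_1,\dots,\xi_{\nu'},\eta_1,\dots,\eta_\nu)$ in which $\dot x=Nx$ consists of two chains of integrators. Here $\nu'=\nu+1$ in case (O) and $\nu'=\nu$ in case (E). Let $I+\mu E_\xi$ and $I+\mu E_\eta$ be the kicks of the two chains.

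Write $G(\delta)=U(I+\delta Y+O(\delta^2))$. Let $\Gamma$ be the submatrix of $Y$ with rows $\xi_{\nu'},\eta_\nu$ and columns $\xi_1,\eta_1$. It equals the same submatrix of $X$, so it is invertible by hypothesis.

In case (O), $\gamma_1:=\Gamma_{11}=\operatorname{tr}((U-I)^\nu X)\ne0$, and we put $\gamma_2=\det\Gamma/\gamma_1$. In case (E), the eigenvalues of $\Gamma$ are $\gamma_1,\gamma_2$. A change of coordinates commuting with $N$ then makes $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$.

For large $L$, let $D_L$ multiply $\xi_i$ by $L^{i-1}$. Let it multiply $\eta_i$ by $L^{i-1/2}$ in case (O) and by $L^{i-1}$ in case (E). Then $D_LUD_L^{-1}=e^{N/L}$. Put $d=1/(\gamma_2L^{\nu-1})$. We claim that, uniformly for bounded $\kappa$,

$$D_LG(d\kappa)D_L^{-1}=e^{N/L}\big(I+\alpha(\kappa)\,v\ell+\kappa E_\eta+O(L^{-1/2})\big). \tag{12}$$

Here $\alpha$ is continuous, with $\alpha(\kappa)=\Omega\kappa+O(\kappa^2)$ uniformly in $L$. As $L\to\infty$, the column $v$ tends to the unit vector of $\xi_{\nu'}$, and the row $\ell$ tends to the coordinate functional $\xi_1$.

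In case (E), this follows entry by entry, with $v\ell=E_\xi$, $\Omega=\gamma_1/\gamma_2$ and $\alpha(\kappa)=\Omega\kappa$.

In case (O), let $v$ and $\ell$ be the column $\xi_1$ and the row $\xi_{\nu'}$ of $D_LYD_L^{-1}$, each divided by their common entry $\gamma_1L^\nu$. Taking the Schur complement of that entry gives

$$D_LYD_L^{-1}=\gamma_1L^\nu v\ell+L^{\nu-1}\big(\gamma_2E_\eta+O(L^{-1/2})\big).$$

So $\Omega=L\gamma_1/\gamma_2$. After scaling, the $O(\delta^2)$ term has entries $O(L^{3/2-\nu})$, except at position $(\xi_{\nu'},\xi_1)$. That entry is $O(\kappa^2L^{2-\nu})$ and is absorbed into $\alpha$. This proves (12).

*Step 2: a sequence of counterexamples.* If the lemma fails in case (O), fix a curve and a $\beta$ for which it fails, and let $L_j\to\infty$. If no $\varepsilon_\nu$ works in case (E), take failing curves and numbers $\beta_j$ with $|\gamma_1/\gamma_2|\to\infty$. Then take $L_j\ge j$ so large that $|d_j|\le\beta_j/j$ and the error in (12) is at most $1/j$ for $|\kappa|\le j$.

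In both cases $|\Omega_j|\to\infty$, $d_j/\beta_j\to0$, and the error in (12) tends to zero. In the scaled coordinates there are Euclidean unit vectors $x_j$ for which (11) is impossible. We pass to subsequences freely, and may assume that $x_j$ converges and that $d_j$ has a constant sign $\sigma$.

By (12), three operations are available on any convergent sequence of states.

1. Using $\lfloor tL_j\rfloor$ factors with $\kappa=0$ applies $e^{tN}$ in the limit.
2. One factor with $\kappa=\mu/\Omega_j$ applies the kick $I+\mu E_\xi$ in the limit. Its value of $\kappa$ tends to zero.
3. One factor with fixed $\kappa$ applies the kick $I+\kappa E_\eta$ in the limit, provided that $\alpha_j(\kappa)\ell_jx\to0$ at the current state $x$.

*Step 3: steering.* Let $(\xi,\eta)$ be the limiting state. We first plan the kicks of the $\eta$-chain on the time interval $[0,2]$.

If $\eta\ne0$, use Lemma 3 to reach a nonzero state with $\eta_1=0$ at time 1, and then a state of norm $1/4$ at time 2. If $\eta=0$, no such kicks are needed. In either case add a kick at time 1. It has no effect on $\eta$, and we choose its size so that the sum of all the values $\kappa$, including any used earlier, tends to $\sigma$.

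Suppose that $\xi\ne0$. Before each planned kick, choose a time after the preceding planned kick, if any, at which $\xi_1\ne0$. Such a time exists because $\xi_1$ evolves as a nonzero polynomial. Apply operation 2 there with parameter $\mu$.

The value of $\ell_jx$ at the planned time is continuous in $\mu$. It converges locally uniformly to a nonconstant affine function of $\mu$. It therefore vanishes exactly at some convergent sequence $\mu_j$, and operation 3 is allowed. Throughout, the limiting $\xi$ stays nonzero and the limiting $\eta$ follows the plan. After the last planned kick, Lemma 3 and operation 2 bring $\xi$ to norm $1/4$ at time 2.

Suppose instead that $\xi=0$, and follow the plan directly. If $\alpha_j(\kappa)\ell_jx\to0$ at every kick, the plan is completed with $\xi=0$. Otherwise, at some kick, $|\alpha_j(\kappa)\ell_jx|\ge c>0$ along a subsequence. Since $\alpha_j(0)=0$, we can replace $\kappa$ by a value between $0$ and $\kappa$ at which this modulus equals $c$. The states remain bounded, and their limit now has $|\xi|=c$. We then start a new plan and use the preceding case.

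In all cases the final limiting state has norm less than one. A bounded number of factors have $\kappa\ne0$, these values are bounded, and their sum tends to $\sigma$. Hence

$$\sum_i\delta_i=|d_j|(1+o(1)),\qquad\sum_i\delta_i^2=O(d_j^2).$$

So (11) holds for large $j$, a contradiction. ∎

*Proof of Theorem 4.* The converse is Theorem 2(i). For sufficiency, note that $F$ can be chosen arbitrarily. We let $F=A$ on the stable spectral subspace of $A$ and keep that subspace decoupled. It remains to treat a matrix $A$ with an undamped mode and no stable eigenvalue.

*Step 1: reduction.* Let $\omega$ be the largest frequency of an undamped mode. In a suitable real basis,

$$A=\begin{bmatrix}A_\omega&*\\0&\tilde A\end{bmatrix},\qquad\tilde A=\operatorname{diag}\left(A_1,\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix}\right).$$

Here $A_\omega$, possibly empty, has only the eigenvalues $\pm i\omega$. The $p\times p$ matrix $A_1$ does not have these eigenvalues. Take $F=\operatorname{diag}(-I,\tilde F)$, and let $\tilde M,\tilde\Phi$ be the matrices (3) for $(\tilde A,\tilde F)$.

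Let $T$ range over the numbers $2\pi j/\omega$ with $j$ a large prime. The oscillator block of $\tilde\Phi(T)$ is zero. Its $A_1$ block is invertible, since each undamped frequency of $A_1$ is smaller than $\omega$ and so resonates for at most one prime.

The upper left blocks of the matrices $M(h)$ are polynomials in $A_\omega$, so they commute. At $h=T+\delta$, their eigenvalues have modulus $\exp(-\delta+O(\delta^2))$. For small $\beta$, the last two conditions in (11) thus make the upper left block of the product Schur.

It suffices to find a Hurwitz $\tilde F$ with the following property.

> (P) For every $\tau$ there is a norm in which each $\tilde x\ne0$ is strictly contracted by $\tilde M_w$ for some $\tau$-word $w$ whose upper left block is Schur.

Indeed, compactness then gives a finite table of such words that drives $\tilde x$ to zero geometrically. Long products of finitely many commuting Schur matrices decay geometrically. So the remaining component also tends to zero, and Lemma 1 applies.

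If $p=0$, take $\tilde F=-I$ and $w=(T+\delta)$ with small $\delta>0$. If $p=1$, take

$$\tilde F=\begin{bmatrix}0&1&0\\-1&-1&0\\0&0&-1\end{bmatrix}.$$

The only nontrivial invariant subspaces of $\tilde A$ are the first axis and the oscillator plane, and $\tilde F$ preserves neither. Theorem 3 gives a $\tau$-word with $\tilde M_w=0$. Appending enough copies of $T+\delta$ proves (P).

*Step 2: two chains for $p\ge2$.* Put $A_1$ in real block upper triangular form with blocks $z_1,\dots,z_{\nu-1}\in\mathbb R^2$. If $p$ is odd, these are preceded by a scalar block $z_0$. Let $z_\nu$ be the oscillator coordinates. Define $\tilde F$ by

$$\dot z_0=(1,0)z_1,\qquad\dot z_i=z_{i+1}\ \ (1\le i<\nu),\qquad\dot z_\nu=F_0z_0+\sum_{i=1}^\nu F_iz_i,$$

omitting $z_0$ when $p$ is even. We shall apply Lemma 4 to $G(\delta)=\tilde M(T+\delta)$.

The matrix $U-I=\tilde\Phi(T)\tilde F$ is strictly block upper triangular and has rank $p$. So $U$ is unipotent with two Jordan blocks. The image of $U-I$ is the subspace $z_\nu=0$.

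Also $X=e^{\tilde AT}\tilde F$ has the same last block row as $\tilde F$. When $\tilde F$ is invertible, $\ker(U-I)$ is the preimage of the oscillator plane under $\tilde F$, and $X$ maps it onto that plane. This is the required isomorphism.

Write $\Phi_{ii}$ for the diagonal blocks of $\tilde\Phi(T)$, and put $W(T)=\Phi_{11}\cdots\Phi_{\nu-1,\nu-1}$. This matrix is invertible.

*Step 3: odd $p$.* Here $(U-I)^{\nu+1}=0$. The only nonzero block of $(U-I)^\nu$ is its upper right block $\Phi_{00}(1,0)W(T)$. The Jordan blocks thus have sizes $\nu+1,\nu$, and

$$\operatorname{tr}((U-I)^\nu X)=\Phi_{00}(1,0)W(T)F_0 .$$

Two chains of integrators are controllable, so the choices of $(F_0,\dots,F_\nu)$ that make $\tilde F$ Hurwitz form a nonempty open set. Choose one outside the countably many hyperplanes on which this trace vanishes. Then (O) holds for every $T$.

*Step 4: even $p$.* Here $(U-I)^\nu=0$, so both Jordan blocks have size $\nu$. The nonzero eigenvalues of $(U-I)^{\nu-1}X$ are those of $W(T)F_1$.

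Along a sequence $T\to\infty$, the matrices $W(T)/|W(T)|$ converge to some $W_\infty\ne0$. Choose a rank-one matrix $Q_0$ with $\operatorname{tr}Q_0>0$ and $\operatorname{tr}(W_\infty Q_0)\ne0$. Put $Q=Q_0+\epsilon I$ with $\epsilon>0$ small. Define the $F_i$ by

$$s^\nu I-\sum_{i=1}^\nu F_is^{i-1}=(sI+Q)(s+1)^{\nu-1}.$$

The eigenvalues of $Q$ are positive, so $\tilde F$ is Hurwitz. Also $F_1=-Q$. The matrix $W_\infty Q_0$ has one zero and one nonzero eigenvalue. By continuity, once $\epsilon$ is fixed small enough, (E) holds for all large $T$ in the sequence.

In both cases $\tilde F$ is independent of $\tau$. Given $\tau$, choose an admissible $T>\tau+1$ and a sufficiently small $\beta<1$. Lemma 4 gives (P). ∎

**Remark 3.** The rank assumption in Theorem 4 cannot be weakened to controllability. Suppose that a single-input plant has exactly two unstable eigenvalues, real and simple, with $\lambda_1>\lambda_2>0$. Use spectral coordinates. If $F_{11}\ne0$, Theorem 2(ii) applies with $\sigma=\lambda_2$. If $F_{11}=0$, the leading $2\times2$ minor of $F$ is $-B_1K_1B_2K_2$. This is nonzero, since otherwise some $\lambda_i$ would be an eigenvalue of $F$. So Theorem 2(ii) applies with $\sigma=0$, whatever undamped modes are present.

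### 4.4 Robustness Analysis

Consider the perturbed loop

$$\dot x=Ax+BK(x_i+n_i)+Hd(t),$$

where the triggering rule also sees only the noisy sample $x_i+n_i$.

**Proposition 1.** Let $\tau$ be designable for (2). The countdown rule of Lemma 1 keeps all inter-event times at least $\tau$, and there are $c,\gamma>0$ such that

$$|x(t)|\le ce^{-\gamma t}|x(0)|+c\big(\sup|d|+\sup|n_i|\big).$$

Moreover, $\tau$ remains designable under sufficiently small changes of $A,B,K$.

*Proof.* Every reset value is an entry of a $\tau$-word. Apply (4) to the noisy sample and use the finiteness of the table. Over one word,

$$\|x^+\|\le q\|x\|+c_1\big(\sup|d|+\sup|n_i|\big).$$

Iteration and the bounded growth within a word give the estimate. Inequality (4) persists under small changes of the matrices, with a slightly larger $q<1$. ∎

**Remark 4.** Although (10) is an equality constraint, each prescribed MIET tolerates some error in it. In particular, $\tau^*\to\infty$ as $K$ approaches a stabilizing gain satisfying (10). The constants and tolerances depend on $\tau$, and no uniformity in $\tau$ is claimed.

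## 5. Numerical Examples

### 5.1 A Plant Without Undamped Modes

The linear example of Tabuada (2007), Girard (2015) and Chu et al. (2020) has

$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}1&-4\end{bmatrix}.$$

Theorem 2 gives $\tau^*<\infty$, and here the value can be found exactly. The loop is similar to $A=\operatorname{diag}(1,2)$, $B=(1,1)^\top$, $K=(3,-7)$. Put $z=e^h$. In the basis $(0,1)^\top,(5,4)^\top$,

$$-M(h)=\frac1{10}\begin{bmatrix}25z^2-56z+21&25z^2-64z+39\\14z-14&16z-26\end{bmatrix}.$$

All entries are positive and increasing for $z\ge1.8$. Also

$$2\det(I+M)=z^3-11z^2+15z+3,$$

which has a root $z_0\approx1.8128$. At $z_0$ we have $\det M<0$, so the Perron eigenvalue of $-M$ is one. Let $v$ be its positive eigenvector.

If all holds are at least $\ln z_0$, the samples starting from $v$ dominate $v$ entrywise, up to sign, and cannot converge. A constant period slightly below $\ln z_0$ has Perron eigenvalue less than one, and is stabilizing. Therefore

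$$\tau^*=\ln z_0\approx0.595\ \text{s}.$$

For comparison, Chu et al. (2020) report a guaranteed MIET of 9 ms and a simulated one of 36 ms.

### 5.2 An Unstable Plant With Freely Designable MIET

Take

$$A=\begin{bmatrix}1&0&0\\0&0&2\\0&-2&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\\1\end{bmatrix},\qquad K=\begin{bmatrix}-1&\tfrac12&-1\end{bmatrix}.$$

Then $\chi_F(s)=s^3+s^2+2s+1$ is Hurwitz, and $\chi_F(1)=5=\chi_A'(1)$. By Corollary 1, for every $\tau$ one finite schedule with all intervals at least $\tau$ sends every initial state to zero.

By contrast, no constant period $h\ge5$ is stabilizing. Put $S=\sin2h$, $C=1-\cos2h$ and $\varphi=e^h-1$. The characteristic polynomial of $M(h)-I$ is

$$s^3+\Big(\frac{7C}4+\frac S2\Big)s^2+\Big(\frac{3C}2+\varphi\Big(\frac C4-\frac S2\Big)\Big)s+\frac{\varphi C}2 .$$

If $M(h)$ is Schur, all its coefficients are positive and the last is less than 8. For $h\ge5$ this forces $0<C<0.11$. Since $S^2=C(2-C)$, we then have $|S|>4C$. If $S<0$, the coefficient of $s^2$ is negative. If $S>0$, the coefficient of $s$ is negative. Both are contradictions.

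## 6. Concluding Remarks

We have studied when the triggering rule alone can adapt a fixed feedback to every lower limit on the inter-event time. For fully actuated, non-Hurwitz linear plants with $\ker A^2=\ker A^3$, a suitable gain exists exactly when the plant has an undamped mode. For single-input plants with one real unstable mode and otherwise only undamped oscillators, equation (10) identifies all such stabilizing gains.

The classification of general underactuated plants remains open, as does the converse in Theorem 4 when longer Jordan blocks occur at zero. It would also be useful to determine the best transient and disturbance gains compatible with a given MIET.
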